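# Probably Approximately Optimal Stable Matching: Tight Sample Complexity for Two-Sided Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a platform must experiment in a stable marriage market whose $N$ players learn their preferences from bandit feedback. When reward gaps are at least $\Delta$, identifying the player-optimal stable matching can require $\Omega(N/\Delta^2)$ matchings. We ask instead for a matching in which all but an $\varepsilon$ fraction of the players are in no blocking pair and do at least as well as in the true optimal stable matching. We show that $\tilde O(1/(\varepsilon^2\Delta^2))$ matchings suffice in every market, with no factor of $N$. We also show that $\Omega(1/(\varepsilon^2\Delta^2))$ matchings are necessary in the worst case when $N\ge\varepsilon^{-2}$. The main idea is to run Deferred Acceptance on upper confidence bounds while leaving each player idle a small fraction of the time. Without idle time, this rule is known to have linear player-optimal regret. With it, the rule attains the optimal rate up to a logarithmic factor.

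## 1 Introduction

Labor markets, school admissions and many online platforms must pair the members of two groups according to their preferences. The standard solution is a stable matching. When preferences are known, the Deferred Acceptance (DA) algorithm finds the stable matching that is best for every agent on one side [8].

When preferences must be learned from noisy rewards, the problem becomes a bandit problem in which players compete for arms [6, 13]. Athanasopoulos, George and Dimitrakakis [2] asked how many matchings are needed to identify the optimal stable matching with high probability. With $K$ arms and gaps of at least $\Delta$, their worst-case bound is $\tilde O(K/\Delta^2)$. The growth with the market size is unavoidable for exact identification. Many players may need to test the same arm, and it serves only one of them per round.

The usual remedy in learning theory is to accept an approximately correct answer. The authors of [2] leave this open and explain the difficulty: one small error in one preference list can change the partners of other players drastically. We address the resulting question:

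> ***How many matchings are needed to give almost every player the guarantees of the optimal stable matching?***

Our contributions are as follows.

**(1) Solution concept.** We call a matching $\varepsilon$-optimal stable if all but $\varepsilon N$ players are in no blocking pair and receive their optimal stable partner or a better one. Both conditions refer to the true preferences in the whole market (Section 3).

**(2) Optimism with idle time.** Liu, Mania and Jordan [13] showed that DA on upper confidence bounds can have linear player-optimal regret. We show that a little idle time repairs it. The resulting bound depends only on the gaps below each player's optimal partner, averaged over the players (Theorem 1). It also holds when both sides are uncertain (Appendix A).

**(3) Upper bound.** By gradually truncating preference lists, we obtain an $\varepsilon$-optimal stable matching after $\tilde O(1/(\varepsilon^2\Delta^2))$ matchings (Theorem 2).

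**(4) Matching lower bound.** Every algorithm needs $\Omega(\min\{N,\varepsilon^{-2}\}/\Delta^2)$ matchings (Theorem 3). For markets with $N\le K\le2N$, the minimax sample complexity is therefore
$$\tilde\Theta\big(\min\{N,\varepsilon^{-2}\}/\Delta^2\big).$$

## 2 Related Work

Das and Kamenica [6] introduced bandit learning in two-sided markets, and Liu et al. [13] defined stable regret. Upper bounds on player-optimal regret include $O(K\log T/\Delta^2)$ [10] and $O(N^2\log T/\Delta^2+K\log T/\Delta)$ [11]. Some player may have to incur regret $\Omega(N\log T/\Delta^2)$ [16]. These upper bounds are vacuous for $T<N/\Delta^2$, which is the range our results concern.

In pure exploration, the target has been the exact optimal stable matching [2, 3] or an exactly stable one [9, 14]. Lin et al. [12] study a different relaxation for markets with ties, in which every player receives a $1/O(\log N)$ share of its optimal stable utility. Distributed algorithms relax stability by bounding the number of blocking pairs [7]. They assume known preferences.

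We build on several earlier ideas. The counting of overestimated arms in Lemma 1 follows [13]. Our fractional solutions are stable allocations in the sense of Baïou and Balinski [5]. Imbalance is known to favor the short side of a random market [1], and generic capacities give uniqueness in continuum markets [4]. Lemma 3 is a quantitative worst-case statement in the same spirit. Lemma 4 is a robust version of the rural hospitals theorem for fractional stable matchings [15], and it uses the interval layout of Teo and Sethuraman [17].

## 3 Problem Setting

### 3.1 Stable and fractional matchings

**Agents.** There are $N$ players and $K\ge\max\{N,2\}$ arms. Each agent $v$ has a strict order $\succ_v$ on the other side and prefers any partner to none.

**Stability.** A pair blocks a matching if each of its members prefers the other to its current situation. For a set $E$ of pairs, a stable matching of $E$ is a matching inside $E$ that no pair of $E$ blocks. One always exists [8]. We write $m^\star$ for the player-optimal stable matching of the whole market. It matches every player.

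**Fractional matchings.** A fractional matching assigns a mass $x(p,a)\ge0$ to each pair, with total mass $x(v)\le1$ at each agent. We write
$$P_x(p,a)=\sum_{b\succeq_p a}x(p,b),\qquad A_x(p,a)=\sum_{q\succ_a p}x(q,a).$$
An integral matching is stable exactly when $P_x+A_x\ge1$ for all pairs.

### 3.2 Unknown player preferences

We use the model of [2]. The arms' preferences are known. Player $p$ ranks the arms by distinct unknown means $\mu_{p,a}$. In each round the platform selects a matching, which may be partial. Each matched player observes an independent reward in $[0,1]$ from the distribution of its pair.

Define
$$H_{p,b}=1+\sum_{a\prec_p b}(\mu_{p,b}-\mu_{p,a})^{-2},\qquad H^\star_p=H_{p,m^\star(p)},\qquad \bar H^\star=\frac1N\sum_pH^\star_p .$$
Up to logarithms, $H_{p,b}$ samples let a player acting alone confirm that $b$ beats every worse arm. We let $H$ be an upper bound on all $H_{p,b}$.

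If all gaps are at least $\Delta$, then $H=1+\pi^2/(6\Delta^2)$ is valid, because the $j$-th arm below $b$ has gap at least $j\Delta$. Since the means lie in $[0,1]$, we always have $H\ge(K-1)^2$.

### 3.3 Approximately optimal stable matchings

**Definition 1.** Player $p$ *falls short* in a matching if it is unmatched or prefers $m^\star(p)$ to its partner. A matching is *$\varepsilon$-optimal stable* if at most $\varepsilon N$ players fall short or belong to a blocking pair.

**Definition 2.** An algorithm is *$(\varepsilon,\delta)$-PAC* with sample complexity $T$ if, with probability at least $1-\delta$, it outputs an $\varepsilon$-optimal stable matching within $T$ rounds.

Throughout, $\varepsilon,\delta\in(0,1)$. For $\varepsilon<1/N$ the only $\varepsilon$-optimal stable matching is $m^\star$, so we recover the problem of [2]. Remark 3 explains why we allow players to do better than in $m^\star$.

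## 4 Optimism with Idle Time

Plain optimism fails for the following reason. A player that overestimates an arm can start a rejection chain that harms others, and then lose that arm. It never samples the arm, so the error persists.

We limit every player to mass $1-\gamma$, while arms keep capacity one. A group of players can then no longer fill its optimal arms by itself. If the whole group falls short, some of that capacity must go to overestimated pairs, which are therefore sampled.

Fix $L\ge1$ and a cap $h$. Let $\hat\mu_{p,a}(j)$ be the mean of the first $j$ rewards of a pair. After $n$ samples, its *index* is
$$u_{p,a}=\min\Big\{1,\ \min_{1\le j\le\min(n,h)}\big(\hat\mu_{p,a}(j)+\sqrt{L/j}\big)\Big\}.$$
A pair with at least $h$ samples is *frozen*. In the analysis we draw all rewards in advance and write $\bar u_{p,a}$ for the index after $h$ samples. Indices never increase, so $u_{p,a}\ge\bar u_{p,a}$ at all times.

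Algorithm 1 takes a set of admissible pairs. In this section every pair is admissible.

> **Algorithm 1: One round of Optimistic DA**
>
> **Require:** admissible pairs, and either $\gamma=1/c$ for an integer $c\ge2$ or $\gamma=0$
>
> 1. If $\gamma>0$, make $c-1$ copies of each player and $c$ copies of each arm. If $\gamma=0$, set $c=1$ and make one copy of each agent.
> 2. Run DA on the copies of admissible pairs. Players rank arms by index, arms use their own preferences, and ties are broken in a fixed order.
> 3. Let $x_t(p,a)$ be the number of matched copies of $(p,a)$, divided by $c$.
> 4. Split the resulting multigraph into $c$ matchings, and sample one of them uniformly at random.

Line 4 is possible by Kőnig's edge-coloring theorem. It samples $(p,a)$ with probability $x_t(p,a)$. Every admissible pair $(p,a)$ satisfies one of the following, since otherwise two of its copies would block:

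- **(i)** $p$ has mass $1-\gamma$ on arms whose index is at least $u_{p,a}$;
- **(ii)** $a$ has mass $1$ on players $q\succeq_a p$.

Let $o_t(p,b)$ be the mass that $x_t$ gives $p$ on arms $a\prec_pb$ with $u_{p,a}\ge\mu_{p,b}$.

**Lemma 1.** *Suppose that $h>4HL$ or that $h$ is at least the total number of rounds. There is an event $\mathcal E$ of probability at least $1-4NKhe^{-2L}$ on which $u_{p,a}\ge\mu_{p,a}$ always, and the following hold.*

*(a) For all $p$ and $b$, we have $\sum_to_t(p,b)\le10LH_{p,b}$.*

*(b) If $h=\lceil5HL\rceil$, then each player's values $\bar u_{p,a}$ are distinct and in the true order. Moreover, for every $p$ and every real $f$, the mass given to $p$ on arms with $\bar u_{p,a}<f\le u_{p,a}$, summed over all rounds, is at most $26HL$.*

*Proof.* By Hoeffding's inequality, $|\hat\mu_{p,a}(j)-\mu_{p,a}|\le\sqrt{L/j}$ for all pairs and all $j\le h$, except with probability $2NKhe^{-2L}$. After $n\ge1$ samples we then have
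$$\mu_{p,a}\le u_{p,a}\le\mu_{p,a}+2\sqrt{L/\min(n,h)}.\tag{1}$$

Let $Y_t$ be indicators with conditional means $\lambda_t$. Then $\exp\sum_t\big((1-e^{-1})\lambda_t-Y_t\big)$ is a supermartingale. By Ville's inequality, except with probability $e^{-2L}$,
$$\sum_t\lambda_t\le2\sum_tY_t+4L.\tag{2}$$
For each pair $(p,b)$ we apply (2) twice. The first indicator records that $p$ samples an arm counted in $o_t(p,b)$. The second records that $(p,b)$ is sampled while unfrozen. Let $\mathcal E$ be the event that all these bounds hold.

(a) Let $a\prec_pb$ have gap $g$ to $b$. By (1) and the assumption on $h$, arm $a$ is sampled at most $1+4L/g^2\le5L/g^2$ times while its index is at least $\mu_{p,b}$. Sum over $a$ and apply (2).

(b) The quantity $2\sqrt{L/h}$ is less than $H^{-1/2}$, and hence less than every gap. The first claim follows from (1). For the second, let $b$ be the best arm with $\bar u_{p,b}<f$, if there is one. The mass in question is either counted in $o_t(p,b)$ or lies on $(p,b)$ while it is unfrozen. Its total is at most $10HL+2h+4L\le26HL$. ∎

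**Lemma 2.** *On $\mathcal E$, every admissible pair satisfies*
$$\frac{P_{x_t}(p,a)}{1-\gamma}+A_{x_t}(p,a)\ge1-2o_t(p,a).$$

*Proof.* In case (i), all of $p$'s mass has index at least $\mu_{p,a}$. Hence $P_{x_t}(p,a)\ge1-\gamma-o_t(p,a)$, and we use $\gamma\le1/2$. In case (ii), $x_t(p,a)+A_{x_t}(p,a)=1$. ∎

The next lemma shows that idle time amplifies errors by at most $1/\gamma$, however long the rejection chains are.

**Lemma 3.** *Let $\gamma>0$. Let $x$ be a fractional matching between a set $Q$ of players and the arms, with $x(p)\le1-\gamma$ for $p\in Q$. Put*
$$y_p=1-\frac{P_x(p,m^\star(p))}{1-\gamma}.$$
*If $A_x(p,m^\star(p))\ge y_p-r_p$ for all $p\in Q$, then $\sum_py_p\le\frac1\gamma\sum_pr_p$.*

*Proof.* Suppose that $(q,a)$ contributes to $A_x(p,m^\star(p))$. Then $a=m^\star(p)$ and $q\succ_ap$. Since $m^\star$ is stable, $a\prec_qm^\star(q)$. Each pair contributes for at most one $p$.

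The mass of $q$ below $m^\star(q)$ is at most $1-\gamma-P_x(q,m^\star(q))=(1-\gamma)y_q$. Therefore
$$\sum_p(y_p-r_p)\le\sum_pA_x(p,m^\star(p))\le(1-\gamma)\sum_qy_q.\qquad∎$$

**Theorem 1.** *Run Algorithm 1 for $T$ rounds with $\gamma>0$, $h=T$ and $L=\ln(2KT)$. Let $S_T$ be the number of pairs $(p,t)$ such that $p$ falls short in round $t$. Then*
$$\mathbb E[S_T]\le\gamma NT+\frac2\gamma\sum_p\min\{10LH^\star_p,\,T\}+N.$$
*In particular, if $\gamma=1/\lceil3/\varepsilon\rceil$ and $T\ge240L\bar H^\star/\varepsilon^2$, then in a uniformly random round at most $\varepsilon N$ players fall short in expectation.*

*Proof.* Given the past, $p$ falls short in round $t$ with probability $1-P_{x_t}(p,m^\star(p))\le\gamma+y_p$. On $\mathcal E$, Lemmas 2 and 3 give
$$\sum_py_p\le\frac2\gamma\sum_po_t(p,m^\star(p)).$$
Sum over $t$, using Lemma 1(a) and $o_t\le1$. The event $\mathcal E$ fails with probability at most $1/T$, which adds at most $N$. For the last claim, $\varepsilon/4\le\gamma\le\varepsilon/3$, so each of the three terms is at most $\varepsilon NT/3$. ∎

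**Remark 1.** A player's optimal stable regret is at most the number of rounds in which it falls short. Tuning $\gamma$ therefore gives average regret $O(\sqrt{\bar H^\star T\ln(KT)})$ per player. For a given $\varepsilon$, the algorithm needs no knowledge of the gaps. Because of the minimum in Theorem 1, the fraction falling short remains $O(\varepsilon)$ even if $\varepsilon^2N$ players have arbitrarily small gaps.

## 5 Truncation Algorithm

Theorem 1 does not give stability. Each pair blocks only rarely, but most players could belong to some blocking pair in every round. We now shrink the market until $O(N)$ relevant pairs remain, at which point most matched pairs become frozen.

Each player keeps a *floor* $f_p$, initially $0$. Each arm may permanently *reject* a suffix of its list, and we then call it *truncated*. A pair is admissible if $u_{p,a}\ge f_p$ and $a$ has not rejected $p$. A truncated arm that ends up vacant could block with many players, so we hold a few players in reserve to fill such arms.

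For a sufficiently large absolute constant $C$, set
$$L=\lceil3\ln(2KH/\delta)\rceil,\quad h=\lceil5HL\rceil,\quad\gamma_0=1/\lceil300/\varepsilon\rceil,$$
$$J=32L,\quad T=\lceil CHL^3/\varepsilon^2\rceil,\quad z=\lfloor\varepsilon^2N/(512L)\rfloor.$$

> **Algorithm 2: Truncation Algorithm**
>
> **Require:** $\varepsilon$, $\delta$, $H$, the arms' preferences
>
> 1. Set aside $\lfloor\varepsilon N/4\rfloor$ uniformly random *reserve* players. The others are *active*.
> 2. For each stage $j=0,1,\dots,J$:
>    - Run $T$ rounds of Algorithm 1 on the active players, with $\gamma=\gamma_0$ if $j=0$ and $\gamma=0$ otherwise. Let $\hat x$ be the average of the $x_t$. Each piece of its mass carries the index with which it was played.
>    - If $j=0$, let $[\alpha,\beta]=[0,\frac12]$. Otherwise let it be a uniformly random one of the four quarters of $[0,1]$.
>    - If $\hat x(p)\ge\beta$, raise $f_p$ to the largest $f$ such that $p$ has mass at least $\beta$ with index at least $f$.
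>    - Each arm $a$ rejects every $p$ with $A_{\hat x}(p,a)>1-\alpha$.
> 3. Run $T$ more rounds with $\gamma=0$. Select a round in which at most $z$ truncated arms are vacant, and at most $\varepsilon N/4$ active players are unmatched or in an unfrozen pair.
> 4. Give each vacant truncated arm in turn its favorite unused reserve player. Return the resulting matching.

If no round qualifies in line 3, the algorithm returns an arbitrary matching.

### 5.1 Restricting a fractional matching to a window

A fractional matching $x$ on $E$ is *$\sigma$-stable* if there are numbers $s_v\ge0$ with $\sum_vs_v\le\sigma$ such that
$$d(p,a):=1-P_x(p,a)-A_x(p,a)\le s_p+s_a\qquad\text{for all }(p,a)\in E.$$

Give each agent a copy of $[0,1]$. A player lays out its mass from best to worst, starting at $0$. An arm does the same, starting at $1$ and moving left. The pair $(p,a)$ thus occupies $[P_x-x(p,a),P_x]$ on $p$'s line and the same interval shifted by $d(p,a)$ on $a$'s line. Each point of mass has a player position $\xi$ and an arm position $\xi'=\xi+d(p,a)$.

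Fix a window $I=[\alpha,\beta]$ of length $k$. The *window mass* is the mass with both positions in $I$. Let $\ell_v$ be the length of the unused part of $v$'s line inside $I$.

**Lemma 4.** *Let $x$ be $\sigma$-stable on $E$. Let $E'\subseteq E$, and suppose that $E\setminus E'$ carries at most $\sigma$ of the window mass. If $V'$ is the set of agents matched by a stable matching of $E'$, then*
$$\sum_{v\notin V'}(k-\ell_v)+\sum_{v\in V'}\ell_v\le8\sigma.$$

*Proof.* **Step 1: little mass crosses the ends of the window.** Fix $\theta\in[0,1]$. If $\xi\le\theta<\xi'$, then $\theta-\xi\le s_p$ or $\xi'-\theta\le s_a$. Such points have total mass at most $\sigma$.

Let $|x|$ be the total mass of $x$. The masses with $\xi\le\theta$ and with $\xi'\le\theta$ are, respectively,
$$\sum_p\min\{x(p),\theta\}\ge\theta|x|\qquad\text{and}\qquad\sum_a\big(x(a)-1+\theta\big)^+\le\theta|x|.$$
Hence the mass with $\xi'\le\theta<\xi$ is also at most $\sigma$. Taking $\theta=\alpha$ and $\theta=\beta$, at most $4\sigma$ of the mass has exactly one position in $I$. If $W$ denotes the window mass on $E'$, then
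$$\sum_v(k-\ell_v)\le2W+6\sigma.\tag{3}$$

**Step 2: the stable matching covers the window mass.** For each pair $(p,a)$ of the stable matching of $E'$, mark two parts of $I$.

- On $p$'s line, mark the part to the right of $P_x(p,a)-x(p,a)$. It contains the unused part and the mass on arms weakly worse than $a$.
- On $a$'s line, mark the part to the left of $P_x(p,a)-x(p,a)+d(p,a)$. It contains the unused part and the mass on players strictly worse than $p$.

The two marked lengths sum to at most $k+s_p+s_a$. No pair of $E'$ blocks, so every point of window mass on $E'$ is marked on at least one of its two lines. Thus
$$W+\sum_{v\in V'}\ell_v\le k|V'|/2+\sigma.$$
Substituting this into (3) proves the lemma. ∎

### 5.2 Effect of one stage

Write $\eta=26HL/T$. The *relevant pairs* are
$$E=\{(p,a):p\text{ is active},\ \bar u_{p,a}\ge f_p,\ a\text{ has not rejected }p\}.$$
The algorithm does not know $E$. However, $E$ is fixed during a stage, and all its pairs are admissible throughout that stage. Let $V(E)$ be the set of agents matched by a fixed stable matching of $E$. An agent is *lost* if it is an active player or a truncated arm, and lies outside $V(E)$.

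**Lemma 5.** *Assume $\mathcal E$. Consider a stage that turns $E$ into $E'$ using a window of length $k$, and put $\sigma=(3\eta+\gamma)N$.*

*(a) $\sum_{v\in V(E)}(1-\hat x(v))\le8\sigma$. This also holds for the rounds of line 3.*

*(b) At most $17\sigma/k$ agents become lost.*

*(c) If $\gamma=0$, at least one of the four windows gives $|E'|\le|E|/2+2N$.*

*Proof.* Let $x$ be the restriction of $\hat x$ to $E$, and let $j_a=\hat x(a)-x(a)$. Lemma 1(b) with $f=f_p$ gives $\sum_aj_a\le\eta N$.

For $(p,a)\in E$, all of $p$'s mass on arms weakly better than $a$ lies in $E$. So $P_x=P_{\hat x}$ and $A_x\ge A_{\hat x}-j_a$ at this pair. We also have $P_x\ge P_x/(1-\gamma)-\gamma$. Averaging Lemma 2 shows that $x$ is $\sigma$-stable, with $s_p=2\eta+\gamma$ and $s_a=j_a$.

(a) Lemma 4 with $I=[0,1]$ and $E'=E$ gives
$$\sum_{v\in V(E)}(1-x(v))\le8\sigma,\tag{4}$$
and $\hat x\ge x$.

(b) Suppose that $p$ receives the new floor $f$. By Lemma 1(b), it has mass at least $\beta-\eta$ on pairs with $\bar u\ge f$. These pairs lie in $E$ and precede every pair removed by the floor. Hence the floor removes at most $\eta$ of the window mass.

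A pair rejected by $a$ has $A_x>1-\alpha-j_a$, so it ends before $\alpha+j_a$ on $a$'s line. Hence $a$ removes at most $j_a$ of the window mass. Moreover, $\ell_a\le j_a$ if $a$ rejects anyone in this stage.

In total at most $2\eta N\le\sigma$ of the window mass is removed, so Lemma 4 applies. Let $D$ be the set of newly lost agents. Each of them lies outside $V(E')$, and is either in $V(E)$ or a newly truncated arm. By Lemma 4 and (4),
$$k|D|\le\sum_{v\notin V(E')}(k-\ell_v)+\sum_{v\in D}\ell_v\le8\sigma+8\sigma+\eta N\le17\sigma.$$

(c) Fix $(p,a)\in E$. Let $w$ be $p$'s mass in $\hat x$ with index greater than $\bar u_{p,a}$, and let $w'$ be its mass with index at least $\bar u_{p,a}$. Properties (i) and (ii) give $w'+A_{\hat x}(p,a)\ge1$.

If the pair survives the window $[\alpha,\beta]$, then $w<\beta$ and $\alpha\le1-A_{\hat x}(p,a)\le w'$. So it survives at most two of the four windows, unless $w'-w\ge1/4$. Since the values $\bar u_{p,a}$ are distinct, each player has at most four such exceptional pairs. The four possible sizes of $E'$ therefore sum to at most $2|E|+8N$. ∎

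### 5.3 Filling vacancies and sample complexity

Call a player *exposed* if some arm filled in line 4 weakly prefers it to the reserve player that the arm receives.

**Lemma 6.** *With probability at least $1-e^{-L}$, the reserve has the following property: filling any set of at most $z$ arms exposes at most $\varepsilon N/4$ players.*

*Proof.* There is nothing to prove if $z=0$. Otherwise $\varepsilon^2N\ge512L$, and the reserve has at least $\varepsilon N/8\ge z$ players.

The exposed players form a union of at most $z$ prefixes of the arms' lists. Every reserve player in this union has been used, so the union contains at most $z<\varepsilon^2N/64$ of them.

A fixed set of at least $\varepsilon N/4$ players contains at least $\varepsilon^2N/32$ reserve players in expectation. By the Chernoff bound for sampling without replacement, it contains fewer than $\varepsilon^2N/64$ with probability at most $e^{-\varepsilon^2N/256}$. There are at most $(NK+1)^z\le e^{\varepsilon^2N/512}$ unions of prefixes. The total failure probability is at most $e^{-\varepsilon^2N/512}\le e^{-L}$. ∎

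**Theorem 2.** *Algorithm 2 is $(\varepsilon,\delta)$-PAC with sample complexity*
$$O\Big(\frac H{\varepsilon^2}\log^4\frac H\delta\Big).$$
*If all gaps are at least $\Delta$, this is $\tilde O(1/(\varepsilon^2\Delta^2))$.*

*Proof.* The algorithm uses $(J+2)T=O(HL^4/\varepsilon^2)$ rounds. Since $K\le1+\sqrt H$, we have $L=O(\log(H/\delta))$. Choose $C$ so that $7000L\eta\le\varepsilon^2/(512L)$.

**Step 1: good events.** The event $\mathcal E$ fails with probability at most $\delta/4$. Given the past and all the rewards, each stage $j\ge1$ picks a window that minimizes $|E'|$ with probability at least $1/4$. By a Chernoff bound, at least $4L\ge\log_2K$ stages do so, except with probability $e^{-L}$. These two events and that of Lemma 6 hold together with probability at least $1-\delta$. We assume them from now on.

**Step 2: line 3 succeeds.** Initially $|E|\le NK$, and $E$ only shrinks. By Lemma 5(c), the final set has $|E|\le5N$.

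Initially no agent is lost. By Lemma 5(b), stage 0 loses at most $34(3\eta+\gamma_0)N$ players. It truncates no arm, because $\alpha=0$. Each later stage loses at most $204\eta N$ agents.

Now average over the rounds of line 3. By Lemma 5(a), at most $24\eta N$ agents of $V(E)$ are unmatched. At most $5Nh/T\le2\eta N$ matched pairs are unfrozen pairs of $E$. By Lemma 1(b), at most $\eta N$ matched pairs lie outside $E$. So in some round these three counts sum to at most $27\eta N$.

In that round, the number of vacant truncated arms is at most $(204J+27)\eta N\le7000L\eta N$. Being an integer, it is at most $z$. The number of active players that are unmatched or in an unfrozen pair is at most $34\gamma_0N+7000L\eta N\le\varepsilon N/4$.

**Step 3: optimality.** Apply Lemma 3 to the average $\hat x$ of stage 0, with $r_p=2\eta$. At most $6\eta N/\gamma_0\le\varepsilon N/4$ active players have $y_p\ge1/3$.

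Every other active player has mass more than $1/2$ on arms $a\succeq_pm^\star(p)$. This mass has index at least $\bar u_{p,m^\star(p)}$, so $f_p\ge\bar u_{p,m^\star(p)}$ from then on. If such a player holds a frozen pair $(p,b)$ in the selected round, then $\bar u_{p,b}\ge f_p$. Hence $b\succeq_pm^\star(p)$.

**Step 4: stability.** Let $p$ be an unexposed active player that holds a frozen pair $(p,b)$, and let $a\succ_pb$. In the selected round,
$$u_{p,a}\ge\bar u_{p,a}>\bar u_{p,b}=u_{p,b}\ge f_p.$$
There are three cases.

- If $a$ has not rejected $p$, the pair is admissible and (i) fails. By (ii), $a$ holds a better player.
- If $a$ has rejected $p$ and is matched in that round, its partner was not rejected and is therefore better than $p$.
- Otherwise $a$ is filled in line 4. Its reserve player is better than $p$, because $p$ is not exposed.

So $p$ belongs to no blocking pair.

The only exceptions are the reserve players, the unmatched or unfrozen players, those with $y_p\ge1/3$, and the exposed players. Each group has at most $\varepsilon N/4$ members. ∎

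## 6 Lower Bound

We now show that the factor $\varepsilon^{-2}$ is necessary, even if blocking pairs are ignored. In our construction, one of $q^2$ players secretly prefers a shared arm, and its departure benefits one of $q$ long chains of players. The platform must find that player, let the chain fall short, or sacrifice one player in most chains.

**Theorem 3.** *Let $N\ge32$, $\varepsilon\le1/800$, $\delta\le1/4$ and $\Delta\le1/(16N)$. Consider an algorithm that is $(\varepsilon,\delta)$-PAC on all markets with $N$ players, at most $2N$ arms and gaps at least $\Delta$. Its sample complexity is*
$$\Omega\big(\min\{N,\varepsilon^{-2}\}/\Delta^2\big).$$

*Proof.* **Step 1: the markets.** Let $q=\lfloor\min\{1/(200\varepsilon),\sqrt{N/2}\}\rfloor\ge4$. Form $g=\lfloor N/(2q^2)\rfloor\ge N/(4q^2)$ blocks. Each block has one shared arm and $q$ chains. A chain consists of players $p_1,\dots,p_{2q}$ and arms $a_1,\dots,a_{2q}$, where $a_i$ ranks $p_i$ first. The first $q$ players of a chain are its *candidates*.

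In each block, one of the $q^2$ candidates is chosen independently and uniformly to be *special*. Rewards are Bernoulli, and the means of $p_i$ are:

| Arm | Mean |
|---|---|
| $a_{i-1}$, if $i\ge2$ | $3/4$ |
| $a_i$ | $1/2$ |
| shared arm of the block | $1/2+\Delta$ if $p_i$ is special, and $1/2-\Delta$ otherwise |
| all other arms | evenly spaced in $[0,1/4]$ |

Each leftover player has a private arm of mean $1/2$, and its other means are evenly spaced in $[0,1/4]$. All gaps are at least $\Delta$.

DA gives $m^\star(p_i)=a_i$, except in a chain with a special player $p_j$. There $p_j$ takes the shared arm, and $m^\star(p_i)=a_{i-1}$ for all $i>j$.

**Step 2: the cost of guessing.** Call a chain *shifted* in the output if some $p_i$ holds $a_{i-1}$. For the smallest such $i$, player $p_{i-1}$ holds neither $a_{i-1}$ nor $a_{i-2}$. So a shifted chain without the special player contains a player that falls short. If the special player's chain is not shifted, its last $q$ players fall short.

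Say that a block *succeeds* if fewer than $q/2$ of its chains are shifted and the special player's chain is one of them. In any other block, at least $q/2-1\ge q/4$ players fall short.

**Step 3: information.** Suppose that the sample complexity is $T\le q^2/(512\Delta^2)$, and stop the algorithm after $T$ rounds. Fix a block. Let $\mathbb P_i$ be the law of the run when candidate $i$ is special. Let $\mathbb P_0$ be the law when this block has no special player.

Let $n_i$ count the rounds in which $i$ holds the shared arm, so that $\sum_in_i\le T$. The divergence between Bernoulli distributions with means $1/2-\Delta$ and $1/2+\Delta$ is at most $16\Delta^2$. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\frac1{q^2}\sum_i\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\frac1{q^2}\sum_i\sqrt{8\Delta^2\,\mathbb E_0[n_i]}\le\sqrt{\frac{8\Delta^2T}{q^2}}\le\frac18.\tag{5}$$
Any fixed output succeeds for fewer than half of the choices of $i$. Hence the block succeeds with probability at most $5/8$.

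The expected fraction of unsuccessful blocks is therefore at least $3/8$. With probability at least $2/7>\delta$, this fraction is at least $1/8$. In that case at least
$$\frac g8\cdot\frac q4\ge\frac N{128q}>\varepsilon N$$
players fall short, a contradiction. Thus $T>q^2/(512\Delta^2)$. ∎

Theorems 2 and 3, together with the $O(K\ln(KN/\delta)/\Delta^2)$ bound for exact identification [2, Theorem 1], give the minimax rate stated in Section 1.

**Remark 2.** The same argument applies to the matching played in any round $t\le T$. Taking $q=\lceil\Delta\sqrt{512T}\rceil$ gives $\mathbb E[S_T]=\Omega(N\sqrt T/\Delta)$ whenever $4\le q\le\sqrt{N/2}$. These markets have $\bar H^\star=\Theta(\Delta^{-2})$. So Theorem 1, with $\gamma$ tuned, is optimal in this range up to a factor $O(\sqrt L)$.

**Remark 3.** Giving most players *exactly* their partner in $m^\star$ is as hard as exact identification. For even $N$, take one chain of $N$ players whose first $N/2$ are candidates. An output that agrees with $m^\star$ on more than $3N/4$ players is correct on a majority of the last $N/2$. It therefore reveals whether a special player exists. The calculation in (5) then forces $T=\Omega(N/\Delta^2)$ for $\delta\le1/4$.

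## 7 Conclusion & Future Work

We defined approximately optimal stable matchings and determined their minimax sample complexity up to logarithmic factors. In the worst case, the factor $N$ in exact identification remains necessary until about $\sqrt N$ players may be left unsatisfied. Beyond that point it is replaced by $\varepsilon^{-2}$. Optimism attains this rate once the players are occasionally idle.

Several questions remain. Algorithm 2 needs an upper bound $H$ on the hardness, and we have not optimized its constants or logarithms. Its final step uses the arms' preferences, so only Theorem 1 is extended here to two-sided uncertainty. It would also be useful to test idle time empirically, and to study it in decentralized and many-to-one markets.

## References

[1] I. Ashlagi, Y. Kanoria, J. Leshno. Unbalanced random matching markets: The stark effect of competition. *Journal of Political Economy*, 2017.

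[2] A. Athanasopoulos, A.-M. George, C. Dimitrakakis. Probably correct optimal stable matching for two-sided markets under uncertainty. *AAMAS*, 2025.

[3] A. Athanasopoulos, A.-M. George, C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. arXiv:2607.04824, 2026.

[4] E. Azevedo, J. Leshno. A supply and demand framework for two-sided matching markets. *Journal of Political Economy*, 2016.

[5] M. Baïou, M. Balinski. The stable allocation (or ordinal transportation) problem. *Mathematics of Operations Research*, 2002.

[6] S. Das, E. Kamenica. Two-sided bandits and the dating market. *IJCAI*, 2005.

[7] P. Floréen, P. Kaski, V. Polishchuk, J. Suomela. Almost stable matchings by truncating the Gale–Shapley algorithm. *Algorithmica*, 2010.

[8] D. Gale, L. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.

[9] H. Hosseini, S. Roy, D. Zhang. Putting Gale & Shapley to work: Guaranteeing stability through learning. *NeurIPS*, 2024.

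[10] F. Kong, S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.

[11] F. Kong, Z. Wang, S. Li. Improved analysis for bandit learning in matching markets. *NeurIPS*, 2024.

[12] S. Lin, S. Mauras, N. Merlis, V. Perchet. Stable matching with ties: Approximation ratios and learning. *NeurIPS*, 2025.

[13] L. T. Liu, H. Mania, M. I. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.

[14] T. Pagare, A. Bandyopadhyay, S. Juneja. Optimal algorithms for bandit learning in matching markets. arXiv:2509.14466, 2025.

[15] A. Roth, U. Rothblum, J. Vande Vate. Stable matchings, optimal assignments, and linear programming. *Mathematics of Operations Research*, 1993.

[16] A. Sankararaman, S. Basu, K. A. Sankararaman. Dominate or delete: Decentralized competing bandits in serial dictatorship. *AISTATS*, 2021.

[17] C.-P. Teo, J. Sethuraman. The geometry of fractional stable matchings and its applications. *Mathematics of Operations Research*, 1998.

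## A Uncertainty on Both Sides

Suppose that the arms also learn their preferences from rewards in $[0,1]$. Give them indices as in Section 4, and let them rank players by index in Algorithm 1. Define $o_t(a,p)$, and $H^\star_a$ for arms matched by $m^\star$, by exchanging the roles of the two sides.

Property (ii) now says that $a$ has mass $1$ on players whose index is at least that of $p$. At most $o_t(a,p)$ of this mass is on players that $a$ truly ranks below $p$. The inequality of Lemma 2 therefore becomes
$$\frac{P_{x_t}(p,a)}{1-\gamma}+A_{x_t}(p,a)\ge1-2o_t(p,a)-o_t(a,p).$$
Lemma 1(a) holds for arms with the same proof, which doubles the failure probability. Lemma 3 is unchanged. The proof of Theorem 1 now gives
$$\mathbb E[S_T]\le\gamma NT+\frac2\gamma\sum_{v\text{ matched by }m^\star}\min\{10LH^\star_v,\,T\}+2N.$$
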